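# Discrete Choice under Risk with Limited Consideration and Unknown Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that risk preferences can be separated from limited consideration without specifying either. Decision makers are ordered by single crossing, their utility function is unknown, and one common price moves all alternatives. We prove that one additional variable, either a complete shifter of preferences or a second choice, identifies the demand curve of almost every unobserved type. Consideration may depend nonparametrically on both preferences and price, and price itself may depend on preferences. When enough consideration sets occur, these curves reveal the distribution of preferences. We also prove identification from price variation alone when consideration is independent of preferences and price and there are no income effects.

## 1 Introduction

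This paper asks what choices among finitely many risky alternatives reveal about decision makers' (DMs') preferences when the researcher knows neither their utility function nor the alternatives they considered.

Barseghyan, Molinari and Thirkettle (2021), henceforth BMT, showed that the Single Crossing Property can separate preferences from consideration even when a single regressor moves the prices of all alternatives, as is typical in insurance. Their researcher knows the utility function up to a scalar, and can therefore compute which DM is indifferent between any two alternatives. Their benchmark result also uses four canonical assumptions: price is independent of preferences, price has large support, consideration is independent of preferences, and consideration is independent of price. With a common regressor, they relax the last two only for special forms of dependence.

These assumptions bear on the main substantive question. The same deductible choices have been attributed to probability distortions (Barseghyan et al., 2013) and to expected utility with limited consideration (BMT). A method that takes the utility family as given may attribute errors in that family to consideration.

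Our first contribution is to dispense with the known utility function and with three of the four canonical assumptions. We keep single crossing, large support and some regularity, and add one variable that is informative about preferences but has no direct effect on consideration. Theorem 1 identifies each type's own demand curve and the distribution of types. It uses a completeness condition, which we show to be necessary when price is exogenous and some DMs consider only one alternative.

Our second contribution is to obtain the same conclusion from two choices per DM, with no completeness assumption (Theorem 2). The choices must be independent given the DM's type and prices, and the most expensive alternative must never be the only one considered.

Our third contribution is to remove the known utility function with no additional data (Theorem 3). Here we restore BMT's independence assumptions and rule out income effects.

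Section 2 sets out the model, and Section 3 contains the identification results. Section 4 turns to welfare and to tests of expected utility. Section 5 discusses earlier work and limitations. Proofs are in the Appendix.

## 2 Preferences and Consideration

### 2.1 An Insurance Example

A DM with claim probability $\mu$ chooses among deductibles $d_1>\dots>d_D$. Premiums are $p_j(x)=g_jx+g_0$, where $x$ is a base price and $g_1<\dots<g_D$. For any two contracts, she prefers the safer one if $x$ is below a personal indifference price. For a more cautious DM, all these prices are higher.

BMT derive the indifference prices from a known expected utility family. We treat them as unknown. They may reflect utility curvature, probability weighting, loss aversion or mistaken beliefs. Throughout, we condition on $\mu$ and on any other observable that enters utility directly.

### 2.2 Preferences with Single Crossing

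The alternatives are $1,\dots,D$, with $D\ge2$, and the price $x$ is rescaled to lie in $[0,1]$. A DM's unobserved type $\tau$ is her rank in the population, so it is uniform on $[0,1]$. Her utility $U_\tau(j,x)$ is unknown.

**Assumption T1 (Single Crossing and Support).** For each $j<k$ there is a continuous, strictly increasing function $\pi_{jk}:[0,1]\to(0,1)$ such that $U_\tau(k,x)-U_\tau(j,x)$ has the sign of $\pi_{jk}(\tau)-x$.

**Assumption T2 (No Three-Way Ties).** No type is indifferent among three alternatives at any price.

The function $\pi_{jk}$ is the quantile function of the indifference price between $j$ and $k$. To learn these functions is to learn the distribution of preferences. Requiring their values to be interior is the large support condition. BMT verify T2 in their application. Ties are broken in favor of the lower index.

### 2.3 Consideration

Type $\tau$ facing price $x$ draws a nonempty consideration set $K$ with probability $Q^x_\tau(K)$ and chooses her best alternative in it.

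**Assumption C.** There are an unknown family of sets $\mathcal K$ and a number $q>0$ such that $Q^x_\tau(K)\ge q$ for $K\in\mathcal K$, and $Q^x_\tau(K)=0$ otherwise. These probabilities are measurable in $\tau$ and Lipschitz in $x$, uniformly in $\tau$. Each of the alternatives $1$ and $D$ belongs to some nonsingleton set in $\mathcal K$.

Some results require enough comparisons to take place.

**Definition 1.** The family $\mathcal K$ is *rich* if either

- (R1) it contains every two-element set; or
- (R2) it consists of all sets containing some default alternative $j_0$.

The Alternative-specific Random Consideration (ARC) model of Manski (1977) and Manzini and Mariotti (2014) provides an example of (R2). The default is always considered, and each other alternative $j$ is considered independently with probability $\varphi_j(x,\tau)$, bounded away from zero and one.

Let $\rho_\tau(x)\in\mathbb R^D$ be the vector of choice probabilities of type $\tau$. We call $\rho_\tau$ the *type-level demand*.

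For a pair $e=(j,k)$ with $j<k$, let $b_e$ be the vector with $1$ in position $j$, $-1$ in position $k$, and zeros elsewhere. Let $B_e$ be the set of alternatives that type $\tau$ strictly prefers to $j$ and $k$ at price $\pi_e(\tau)$. By T2 and continuity, indifference prices that share an alternative never cross, so $B_e$ does not depend on $\tau$. The choice from $K$ changes exactly when its two best elements are tied. This gives the following fact.

**Fact 1.** The function $\rho_\tau$ is right-continuous, and its jump at $x$ is
$$\sum_{e:\,\pi_e(\tau)=x}\Lambda_e\,b_e,\qquad \Lambda_e=Q^x_\tau\{K: e\subset K,\ K\cap B_e=\emptyset\}.$$
The pairs in this sum are disjoint, and each is adjacent in the DM's ranking just below $x$.

## 3 Identification

An object is identified if it takes the same value in all structures that satisfy the stated assumptions and generate the data. Table 1 summarizes the results. The utility function is unknown in every row.

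**Table 1: Identification Theorems**

| | Additional data | Price may depend on type | Consideration may depend on type and price | Income effects |
|---|---|---|---|---|
| Theorem 1(a) | Shifter | Through the shifter | Yes | Yes |
| Theorem 1(b) | Shifter | Yes | Yes | Yes |
| Theorem 2 | Second choice | Yes, in case (b) | Yes | Yes |
| Theorem 3 | None | No | No | No |

### 3.1 The Argument with Three Types

Suppose for the moment that there are three types, that price is exogenous, and that everyone considers at least two alternatives. We observe demand in several groups that mix the types in different, unknown proportions. With enough variation in these proportions, we learn the linear span of the three type-level demands. In general, a span does not determine its basis.

Single crossing selects the basis. Type $i$ stops buying alternative $D$ at some price $t_i$ and starts buying alternative $1$ at some price $s_i$. These prices satisfy $t_1<t_2<t_3$ and $s_1<s_2<s_3$.

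A linear combination with no sales of $D$ above $t_2$ must put zero weight on type 3. If it also has no sales of $1$ below $s_2$, it must put zero weight on type 1. It is then a multiple of the demand of type 2, and the multiple is fixed because probabilities sum to one. The thresholds need not be known in advance, since they are the prices at which these restrictions remove a dimension.

The argument uses neither a utility function nor the values of the consideration probabilities. We now extend it to a continuum of types.

### 3.2 A Preference Shifter

The researcher observes the choice, the price, and a variable $z$.

**Assumption Z (Bounded Completeness).** If $h$ is bounded and measurable and $E[h(\tau)\mid z]=0$ almost surely, then $h=0$ almost everywhere.

A conditional price density $f(x\mid\tau)$ is *regular* if it is bounded away from zero and Lipschitz in $x$, uniformly in $\tau$.

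**Theorem 1.** *Suppose that T1, T2, C and Z hold, and that $K$ has law $Q^x_\tau$ given $(\tau,x,z)$. Maintain one of the following conditions.*

*(a) Exogenous price. Given $z$, the price is independent of $\tau$ and has a positive density. The two probabilities $Q^x_\tau(\{1\})$ and $Q^x_\tau(\{D\})$ do not vary with $x$.*

*(b) Endogenous price. Given $\tau$, the price is independent of $z$ and has a regular density. Neither $\{1\}$ nor $\{D\}$ belongs to $\mathcal K$.*

*Then $\rho_\tau$ is identified for almost every $\tau$, and so is the joint distribution of $(\tau,x,z)$.*

In case (a), $z$ can be a demographic variable. One of BMT's empirical specifications has risk aversion following a Beta distribution whose first parameter depends on demographics, with common consideration probabilities. This is an exponential family, so Z holds when that parameter varies continuously over an interval. Theorem 1 shows that, given the support condition, such variation can replace both the utility specification and the consideration model.

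In case (b), $z$ is best viewed as a noisy measure of risk attitude, such as a survey answer. The seller's pricing may respond to the DM's type.

Completeness cannot be weakened in general.

**Proposition 1.** *Suppose that $\mathcal K$ contains a singleton and that all conditions of Theorem 1(a) hold except Z, which fails. Then another structure satisfying the remaining conditions generates the same data with a different distribution of preferences.*

### 3.3 A Second Choice

Now suppose that each DM also chooses in a second market, whose objects carry primes. Her rank $\tau$ is the same in both markets, but her utility function need not be. The second choice may be binary.

**Theorem 2.** *Suppose that T1, T2 and C hold in both markets, with $\{D\}\notin\mathcal K$ and $\{D'\}\notin\mathcal K'$. Given $(\tau,x,x')$, let $K$ and $K'$ be independent with laws $Q^x_\tau$ and $Q'^{\,x'}_\tau$. Maintain one of the following conditions.*

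*(a) The pair $(x,x')$ is independent of $\tau$ and has a positive density on $[0,1]^2$.*

*(b) Given $\tau$, the two prices are independent and have regular densities.*

*Then $\rho_\tau$ and $\rho'_\tau$ are identified for almost every $\tau$, and so is the joint distribution of $(\tau,x,x')$.*

A DM who buys $D'$ must have preferred it to something else, so her purchase places a lower bound on her type. Varying $x'$ varies this bound. This supplies completeness, and it also replaces the restriction on alternative 1.

In particular, the theorem covers the ARC model in which the cheapest contract is the default and all other consideration probabilities are unknown functions of price and type.

Some restriction on singletons is needed. Take case (a), let all singletons occur in both markets, and suppose that the aggregate demands $\bar\rho$ and $\bar\rho'$ are Lipschitz. For $c$ near one, replace the type-level demands by
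$$\bar\rho+c(\rho_\tau-\bar\rho)\quad\text{and}\quad\bar\rho'+c^{-1}(\rho'_\tau-\bar\rho').$$
The first is generated by multiplying $Q^x_\tau$ by $c$ and adding $(1-c)\bar\rho_j(x)$ to the probability of each $\{j\}$. The second is generated likewise. The joint distribution of choices does not change.

### 3.4 From Type-Level Demand to Preferences

Consideration varies continuously with price, whereas rankings change abruptly. Aggregation over types hides this distinction, and Theorems 1 and 2 recover it.

**Proposition 2.** *Suppose that T1, T2 and C hold and that $\rho_\tau$ is identified for almost every $\tau$.*

*(i) Under (R1), every function $\pi_{jk}$ is identified.*

*(ii) Under (R2), the default $j_0$ is identified, as is each type's ranking from her best alternative down to $j_0$, at every price.*

*(iii) In the ARC model, for almost every $\tau$, the probability $\varphi_j(x,\tau)$ is identified wherever $j$ is ranked above $j_0$.*

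Under (R2), the order of the alternatives below the default has no effect on choice. In the ARC model, neither do their consideration probabilities. Under either (R1) or (R2), we learn demand under full consideration and the probability that each type misses her first best.

### 3.5 Price Variation Alone

We return to the data used in BMT's benchmark theorem: one choice and one price per DM.

**Assumption S.** The variables $x$, $\tau$ and $K$ are mutually independent, and $x$ has a positive density. Utility is $U_\tau(j,x)=v_j(\tau)-p_j(x)$, where $v$ is unknown and $v_1=0$. The functions $p_j$ are known and continuously differentiable, with $p'_1<\dots<p'_D$.

Thus $v_j(\tau)$ is willingness to pay for alternative $j$ over alternative 1. The weights $\Lambda_e$ are now constants. Writing $F_e$ for the distribution function of $\pi_e(\tau)$, Fact 1 gives aggregate demand as
$$P(x)=P(0)+\sum_e\Lambda_eF_e(x)\,b_e.\tag{1}$$
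There are $D-1$ independent equations, and up to $D(D-1)/2$ unknown distributions enter them.

**Theorem 3.** *Suppose that T1, T2, C and S hold and that $\mathcal K$ is rich. Maintain one of the following conditions.*

*(a) Consideration follows the ARC model, with unknown default and unknown probabilities.*

*(b) Consideration probabilities are otherwise unrestricted, $v$ is continuously differentiable on $[0,1]$ with $v'_1<\dots<v'_D$, and the numbers $\pi_e(0),\pi_e(1)$, over all pairs with $\Lambda_e>0$, are distinct.*

*Then $v$, the weights $\Lambda_e$, and every $\rho_\tau$ are identified.*

The proof finds $D-1$ pairs that connect all alternatives. Each is the first pair to reverse across some division of the choice set. Once preferences are known up to a given type, these pairs reveal the preferences of slightly higher types. In case (b), the kinks of $P$ determine the weights through the linear equations of an electrical network.

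Two examples with $D=3$ show the role of the assumptions.

**Income effects.** Take the ARC model with $j_0=1$, and let $\pi_{23}<\pi_{13}<\pi_{12}$ have positive, continuous derivatives and overlapping ranges. Let $\psi$ be a smooth function supported inside the overlap, with $\psi$ and $\psi'$ small. Since $b_{13}=b_{12}+b_{23}$, we can add $\psi/\Lambda_{12}$ to $F_{12}$, add $\psi/\Lambda_{23}$ to $F_{23}$, and subtract $\psi/\Lambda_{13}$ from $F_{13}$ without changing (1). Assumptions T1 and T2 continue to hold. Hence single crossing alone does not suffice without additional data.

**Smoothness.** Let $p_j(x)=jx$ on a sufficiently wide interval, and let $(\pi_{23},\pi_{13},\pi_{12})=(\tau,\tau+\frac14,\tau+\frac12)$. Give equal probability to $\{2\}$, $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. The same demand results if we replace $\{1,3\}$ by $\{1,2,3\}$, $F_{12}$ by $(F_{12}+F_{13})/2$, and $F_{23}$ by $(F_{23}+F_{13})/2$. The second structure violates only the differentiability requirement of case (b).

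## 4 Welfare and the Nature of Risk Preferences

Because the preceding results impose no theory of choice under risk, they can be used to evaluate one.

**Corollary 1.** *Suppose that the assumptions of Theorem 3 hold, or that those of Theorem 1 or 2 hold together with (R1) or with (R2).*

*(i) If $U_\tau(j,x)=v_j(\tau)-p_j(x)$ with known premiums and $v_1=0$, then $v$ is identified. So is almost every type's expected monetary loss from limited consideration,*
$$\max_kU_\tau(k,x)-\sum_j\rho_{\tau,j}(x)U_\tau(j,x).$$

*(ii) In the insurance example with $D\ge3$, let type $\tau$ have constant absolute risk aversion $\nu(\tau)$ and place weight $\Omega(\tau)\in(0,1)$ on a claim. Then both functions are identified.*

In part (ii), expected utility with correct beliefs is the restriction $\Omega(\tau)=\mu$. It is therefore testable type by type. Under Theorems 1 and 2, this remains true when consideration responds to both risk attitudes and prices.

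## 5 Discussion

The related literature falls into four groups.

The first exploits single crossing. Apesteguia, Ballester and Lu (2017) and Chiappori et al. (2019) recover heterogeneous preferences under full consideration. BMT allow limited consideration with a known utility family, and Barseghyan and Molinari (2023) allow a mixture of two known families. Barseghyan, Cohen and Feng (2026) estimate a model with flexible probability distortions and preference-dependent consideration. The iteration in Lemma A.1 and the propagation step in Theorem 3 descend from BMT's sequential argument, in which the cutoffs are known.

The second group uses alternative-specific variation. It includes BMT's results on general dependence, Abaluck and Adams-Prassl (2021), and Agarwal and Somaini (2022). Theorem 1 uses one price and one shifter, whatever the number of alternatives.

The third group establishes limits to identification. Barseghyan, Coughlin, Molinari and Teitelbaum (2021) obtain bounds under unrestricted choice set formation. Allen (2024) and Bhattacharya and Martin (2026) show that limited and full consideration can be observationally equivalent in broad classes of preferences. Those classes do not impose T1.

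The fourth group studies mixtures and measurement error, and is the closest in method. Hu and Schennach (2008) use three measurements, as do D'Haultfœuille and Février (2015), who exploit moving supports. Aguiar and Kashaev (2025) recover latent choice sets from repeated choices. A shifter of mixture weights generally gives only partial identification (Henry, Kitamura and Salanié, 2014), although tail restrictions identify two components (Jochmans, Henry and Salanié, 2017). Using completeness to recover a selection probability is the idea of D'Haultfœuille (2010).

Our arguments also have finite-dimensional counterparts. Section 3.1 parallels the construction of minimal-span bases in coding theory (Kschischang and Sorokine, 1995). Theorem 2 parallels the uniqueness of triangular factorizations, which Hu and Sasaki (2017) exploit for two discrete measurements; see Gohberg and Krein (1970) for operators. Our contribution is to show that single crossing generates this structure for a continuum of types with unknown thresholds, and that it survives dependence of consideration and prices on preferences.

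The results have limitations. Heterogeneity in preferences is one-dimensional given the conditioning variables. Our support condition requires every pair to reverse, which is more than BMT's benchmark theorem needs. Theorem 2 excludes consideration formed over bundles, as in BMT's three-coverage application. Finally, we prove identification only. Estimation under Theorem 1 may be ill-posed, and Theorem 3(b) relies on kinks that may be hard to detect.

## Appendix: Proofs

Set $\kappa_\tau(x)=f(x\mid\tau)\rho_\tau(x)$, with the convention $f\equiv1$ in case (a) of Theorems 1 and 2.

Let $\mathcal B$ be the Banach space of functions $[0,1]\to\mathbb R^D$ that have bounded variation, are right-continuous, and are continuous at $1$. Its norm is the supremum plus the total variation. An element of $\mathcal B$ is determined by its values almost everywhere.

Each $\kappa_\tau$ has at most $\binom D2$ jumps and is uniformly bounded and uniformly Lipschitz between them. Hence $\|\kappa_\tau\|\le V$ for some constant $V$, and
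$$(Th)(x)=\int_0^1\kappa_\tau(x)h(\tau)\,d\tau$$
defines a bounded operator $T:L^1[0,1]\to\mathcal B$. Because probabilities sum to one,
$$\int_0^1\sum_j(Th)_j(x)\,dx=\int_0^1h(\tau)\,d\tau.\tag{A.1}$$

**Lemma A.1.** *Suppose that $f(x\mid\tau)Q^x_\tau(\{D\})$ does not vary with $x$. Then $T$ is bounded below, and there is a continuous, strictly increasing $t:[0,1]\to(0,1)$ such that, for every $\bar x\in[0,1]$ and $h\in L^1$,*
$$(Th)_D\text{ is constant on }[\bar x,1]\iff h=0\text{ a.e. on }\{t>\bar x\}.\tag{A.2}$$
*If $\{D\}\notin\mathcal K$, then $\kappa_{\tau,D}(x)=0$ for $x\ge t(\tau)$.*

*Symmetrically, if $f(x\mid\tau)Q^x_\tau(\{1\})$ does not vary with $x$, there is a continuous, strictly increasing $s:[0,1]\to(0,1)$ such that*
$$(Th)_1\text{ is constant on }[0,\bar x]\iff h=0\text{ a.e. on }\{s<\bar x\}.\tag{A.3}$$

*Proof.* Alternative $D$ is chosen from a nonsingleton set $K$ containing it exactly when $x<t_K(\tau):=\min_{j\in K\setminus\{D\}}\pi_{jD}(\tau)$. Let $t$ be the maximum of $t_K$ over such sets in $\mathcal K$. Summing over these sets,
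$$\kappa_{\tau,D}(x)=f(x\mid\tau)Q^x_\tau(\{D\})+\sum_Kf(x\mid\tau)Q^x_\tau(K)\mathbf 1\{x<t_K(\tau)\}.$$
The sum vanishes for $x\ge t(\tau)$. This proves the implication from right to left in (A.2), and the claim for $\{D\}\notin\mathcal K$.

By T2 and compactness, the functions $\pi_{jD}$ have a fixed order and are separated by some $\gamma>0$. In particular, $t$ is one of them. As a measure on $(0,1]$, we can therefore write
$$-d\kappa_{\tau,D}=\lambda(\tau)\delta_{t(\tau)}+\eta_\tau,$$
where $\delta$ denotes a point mass and $\lambda(\tau)\ge\lambda_0:=q\inf f>0$. The signed measure $\eta_\tau$ is concentrated below $t(\tau)$ and has total variation at most $V$. On $(t(\tau)-\gamma,t(\tau))$ it has a density bounded in absolute value by a constant $L>0$ that does not depend on $\tau$.

Fix $h$. Let $\xi=-d(Th)_D$ and $n(u)=\int_u^1|h|$, with $n(u)=0$ for $u\ge1$. By Fubini's theorem, $\xi$ is the sum of $\int\eta_\tau h(\tau)\,d\tau$ and the image of $\lambda h\,d\tau$ under $t$. Since $t$ is strictly increasing, this image has total variation at least $\lambda_0n(u)$ on $J_u=(t(u),1]$.

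Choose $\varepsilon>0$ such that $t$ increases by less than $\min\{\gamma,\lambda_0/(2L)\}$ on every interval of length $\varepsilon$. Then $|\eta_\tau|(J_u)$ is zero for $\tau\le u$, at most $\lambda_0/2$ for $u<\tau\le u+\varepsilon$, and at most $V$ otherwise. Thus
$$\lambda_0n(u)\le|\xi|(J_u)+\tfrac{\lambda_0}2n(u)+Vn(u+\varepsilon).$$
Rearranging and iterating at most $\lceil1/\varepsilon\rceil$ times gives
$$n(u)\le C\,|\xi|(J_u),\tag{A.4}$$
where $C$ depends on neither $h$ nor $u$.

Taking $u=0$ shows that $T$ is bounded below. If $\{t>\bar x\}$ is nonempty, let $u$ be its infimum, so that $J_u\subset(\bar x,1]$. When $(Th)_D$ is constant on $[\bar x,1]$, (A.4) gives $n(u)=0$. This completes the proof of (A.2).

For (A.3), let $s$ be the minimum of $\max_{k\in K\setminus\{1\}}\pi_{1k}$ over nonsingleton $K\in\mathcal K$ containing 1. Repeat the argument with the orders of prices, types and alternatives reversed. ∎

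Write $W$ for the range of $T$. Let $W_{\le u}$ and $W_{\ge u}$ be the images of the functions supported on $[0,u]$ and $[u,1]$, respectively.

**Lemma A.2.** *Suppose that $T$ is injective. Suppose also that $T1$ and the two collections $\{W_{\le u}:u\in[0,1]\}$ and $\{W_{\ge u}:u\in[0,1]\}$ are known, without their labels $u$. Then $\kappa_\tau$ is identified for almost every $\tau$, and any $h\in L^1$ can be recovered from $Th$.*

*Proof.* The space $W$ is the largest member of either collection. By injectivity, $W=W_{\le u}\oplus W_{\ge u'}$ if and only if $u=u'$. Indeed, the two subspaces intersect nontrivially if $u>u'$, and they fail to span $W$ if $u<u'$. We can therefore match the members of the two collections.

For a matched pair with label $u$, the component of $Th$ in the first subspace is $T(h\mathbf 1_{[0,u]})$. By (A.1), this component determines $\int_0^uh$. Taking $h=1$ reveals the label $u$ and the function $\int_0^u\kappa_\tau\,d\tau$.

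Differentiating in $u$ at each rational $x$, and using right-continuity in $x$, recovers $\kappa_\tau$ for almost every $\tau$. Differentiating $\int_0^uh$ recovers a general $h$. ∎

Once $\kappa_\tau$ is known, so are $f=\sum_j\kappa_{\tau,j}$ and $\rho_\tau=\kappa_\tau/f$.

**Proof of Theorem 1.** For a measurable set $A$ of values of $z$, let $h_A(\tau)=\Pr(z\in A\mid\tau)$. The function $Th_A$ is observed. In case (a), it is the vector of choice probabilities given $(x,z)$, integrated over $A$ against the marginal law of $z$. In case (b), it is the joint density of choice and price on the event $\{z\in A\}$. In particular, $T1$ is observed.

A bounded function $h$ orthogonal to every $h_A$ satisfies $E[h(\tau)\mid z]=0$, so it vanishes by Z. By the Hahn–Banach theorem, the functions $h_A$ span a dense subspace of $L^1$.

Both hypotheses of Lemma A.1 hold in either case. Since $T$ is bounded and bounded below, the closed span of the observed functions $Th_A$ in $\mathcal B$ equals $W$. As $\bar x$ ranges over $[0,1]$, the known subspaces
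$$\{r\in W:r_D\text{ is constant on }[\bar x,1]\}\quad\text{and}\quad\{r\in W:r_1\text{ is constant on }[0,\bar x]\}$$
range exactly over the $W_{\le u}$ and the $W_{\ge u}$, by (A.2) and (A.3).

Lemma A.2 now identifies $\kappa_\tau$ and every $h_A$. The latter give the law of $(\tau,z)$. Conditional independence then gives the law of $(\tau,x,z)$, using the observed law of $x$ given $z$ in case (a) and $f$ in case (b). ∎

**Proof of Proposition 1.** Let $\{j\}\in\mathcal K$. Take a nonzero $h$ with $E[h(\tau)\mid z]=0$, scaled so that $|h|\le q/2$. Reweight the law of $(\tau,x,z)$ by $1+h(\tau)$. This preserves the law of $(x,z)$ and the independence of $x$ and $\tau$ given $z$. Define
$$\tilde Q^x_\tau(K)=\frac{Q^x_\tau(K)+h(\tau)\mathbf 1\{K=\{j\}\}}{1+h(\tau)}.$$
Assumption C and the restriction on singletons continue to hold. Given $(x,z)$, the probability of choosing $j$ changes by $E[h(\tau)\mid z]=0$, and the other choice probabilities do not change.

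Finally, relabel types by their new ranks $\int_0^\tau(1+h)$. This map is continuous and strictly increasing, so T1 and T2 are preserved. It is not the identity, so the distribution of every indifference price changes. ∎

**Proof of Theorem 2.** Lemma A.1 applies in both markets. Define $h_{x'}(\tau)=\kappa'_{\tau,D'}(x')$. By conditional independence, the data on DMs who choose $D'$ give
$$\int_0^1\kappa_\tau(x)\kappa'_{\tau,D'}(x')\,d\tau=(Th_{x'})(x).$$
This holds for almost every $(x,x')$, and one-sided continuity determines the function everywhere. The first market alone gives $T1$.

Fix $\bar x$, and let $u$ be the measure of $\{t'\le\bar x\}$. For $x'\ge\bar x$, the function $h_{x'}$ vanishes almost everywhere on $[0,u]$. These functions span a dense subspace of $L^1[u,1]$. To see this, let $h$ be bounded, supported on $[u,1]$, and orthogonal to all of them. Then $(T'h)_{D'}=0$ on $[\bar x,1]$, so $h=0$ by (A.2) in the second market.

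It follows that the closed span of $\{Th_{x'}:x'\ge\bar x\}$ is $W_{\ge u}$. Varying $\bar x$ gives all these subspaces, including $W$. Applying (A.2) in the first market gives all the subspaces $W_{\le u}$. Lemma A.2 identifies $\kappa_\tau$, and exchanging the markets identifies $\kappa'_\tau$. The law of $(\tau,x,x')$ follows from the independence condition in (a) or (b). ∎

**Proof of Proposition 2.** Fix a type whose demand is known. Her ranking at $x=0$ is $D\succ\dots\succ1$. We update it at the finitely many jumps of $\rho_\tau$.

Under (R1), every weight in Fact 1 is positive. The alternatives whose probabilities jump are therefore exactly the members of the reversing pairs. These pairs are disjoint and adjacent in the preceding ranking. Hence the highest-ranked alternative that jumps is paired with its successor, the highest remaining one with its successor, and so on. This determines the new ranking.

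Under (R2), $j_0$ is the only alternative chosen with positive probability at both $x=0$ and $x=1$. A pair $e$ has positive weight exactly when $j_0\notin B_e$. Reversals among alternatives below $j_0$ thus affect neither demand nor the ranking down to $j_0$. The same procedure finds all other reversing pairs. If it reaches $j_0$ unpaired and the probability of $j_0$ jumps, its partner is the only remaining alternative whose probability jumps.

In both cases, continuity of the $\pi_e$ extends the conclusion from almost every type to every type.

Finally, in the ARC model, the probability that no alternative ranked above $j$ is considered is $1-\sum_{k\succ j}\rho_{\tau,k}(x)$. It is positive when $j\succ j_0$, and then
$$\varphi_j(x,\tau)=\frac{\rho_{\tau,j}(x)}{1-\sum_{k\succ j}\rho_{\tau,k}(x)}.\qquad∎$$

**Proof of Theorem 3.** Under (R1), set $j_0=1$. For a valuation vector $w$ whose indifference prices $\pi_{jk}[w]$ are interior, define, for each $i\ne j_0$,
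$$S_i=\{i,\dots,D\},\quad m_i(w)=\min_{j<i\le k}\pi_{jk}[w]\qquad\text{if }i>j_0,$$
$$S_i=\{i\},\quad m_i(w)=\pi_{ij_0}[w]\qquad\text{if }i<j_0.$$
A pair *crosses* $S_i$ if exactly one of its members belongs to $S_i$.

*Step 1: The numbers $m_i(w)$ determine $w$ up to an additive constant.* Suppose that $w$ and $\tilde w$ give the same numbers, and let $\Delta=\tilde w-w$. For $i<j_0$, we immediately have $\Delta_i=\Delta_{j_0}$.

Call $i>j_0$ a break if $\Delta_i\ne\Delta_{i-1}$. If there is a break, choose the break $i$ with the smallest $m_i$, and set $x=m_i$. Under both vectors, for every break $l$, all alternatives with index at least $l$ are weakly preferred at $x$ to all those with index below $l$.

Consequently, the lowest utility among indices $k\ge i$ is attained before the next break, where $\Delta=\Delta_i$. The highest utility among indices $j<i$ is attained at or after the preceding break, where $\Delta=\Delta_{i-1}$. The difference between these two utilities thus changes by $\Delta_i-\Delta_{i-1}\ne0$ when $w$ is replaced by $\tilde w$. But it is zero under both vectors, since $x=m_i$. Hence there are no breaks.

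*Step 2: The minimizing pairs connect all alternatives.* At $w=v(\tau)$, a single pair $e_i$ attains $m_i$, because two such pairs would produce a three-way tie. By continuity, $e_i$ does not depend on $\tau$. If these pairs did not connect all alternatives, adding a small constant to $w$ on one connected component would leave every $m_i$ unchanged. This contradicts Step 1.

Next, $\Lambda_{e_i}>0$. For $i>j_0$ we have $B_{e_i}\subset S_i$, so the set $e_i$ under (R1), or $e_i\cup\{j_0\}$ under (R2), contributes to the weight. For $i<j_0$, the set $\{i,j_0\}$ contributes.

Moreover, every other pair $e$ that crosses $S_i$ and has positive weight satisfies
$$\pi_e(\tau)>\pi_{e_i}(\tau)\quad\text{for all }\tau.\tag{A.5}$$
For $i>j_0$, this is the uniqueness of the minimizer. For $i<j_0$, positive weight and T2 require that $i$ be strictly preferred to $j_0$ at price $\pi_e(\tau)$, which is (A.5).

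*Step 3: The weights and $v(0)$ determine $v$.* Let two structures share $P$, the weights and $v(0)$. Let $[0,u]$ be the largest interval on which their valuations agree, and suppose that $u<1$. For every pair $e$, we have $F_e=\tilde F_e$ up to $\pi_e(u)$. Summing the coordinates of (1) over $S_i$ and subtracting gives
$$\sum_{e\text{ crossing }S_i}\pm\Lambda_e\bigl(F_e(x)-\tilde F_e(x)\bigr)=0.$$
For $x$ slightly above $\pi_{e_i}(u)$, (A.5) implies that all terms other than that of $e_i$ vanish. Hence $\pi_{e_i}=\tilde\pi_{e_i}$ on a right neighborhood of $u$. Each indifference price determines the corresponding difference in valuations, and the $e_i$ connect all alternatives. The valuations therefore agree beyond $u$, a contradiction.

*Step 4: Case (a).* At $x=0$ each DM chooses the highest index she considers, and at $x=1$ the lowest. Hence $j_0$ is the only alternative chosen at both prices, and
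$$\varphi_j=\frac{P_j(0)}{\sum_{k\le j}P_k(0)}\quad(j>j_0),\qquad\varphi_j=\frac{P_j(1)}{\sum_{k\ge j}P_k(1)}\quad(j<j_0).$$
By (1) and Step 2, $m_i(v(0))$ is the infimum of the prices at which the share of $S_i$ differs from its share at zero. Step 1 identifies $v(0)$. This determines the sets $B_e$ and hence the weights. Step 3 applies.

*Step 5: Case (b).* Each $F_e$ has a density that is continuous and positive on $[\pi_e(0),\pi_e(1)]$ and zero elsewhere. For each pair with positive weight, $P'$ therefore jumps by $\theta_eb_e$ at $\pi_e(0)$, where $\theta_e=\Lambda_e/\pi'_e(0)>0$. It jumps by a negative multiple of $b_e$ at $\pi_e(1)$.

These points are distinct, and $P'$ has no other jumps. The data thus reveal the set $E$ of pairs with positive weight, together with $\pi_e(0)$ and $\theta_e$ for $e\in E$. Since $E$ connects all alternatives by Step 2, $v(0)$ is identified.

For $e=(j,k)\in E$, define the known positive number $c_e=\theta_e/(p'_k-p'_j)(\pi_e(0))$, and let $y=v'(0)$. Differentiating the indifference condition gives $\Lambda_e=c_e(y_k-y_j)$. Evaluating (1) at $x=1$ yields
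$$P(0)-P(1)=\Bigl(\sum_{e\in E}c_e\,b_eb_e^{\top}\Bigr)y.$$
The matrix has quadratic form $\sum_{e\in E}c_e(y_k-y_j)^2$. Since $E$ is connected, its kernel consists of the constant vectors. The normalization $y_1=0$ therefore determines $y$, and hence the weights. Step 3 applies.

In both cases, $\rho_\tau(x)=P(0)+\sum_e\Lambda_e\mathbf 1\{\pi_e(\tau)\le x\}b_e$ is then identified. ∎

**Proof of Corollary 1.** Theorem 3 identifies $v$ directly. Otherwise, Proposition 2 identifies $\pi_{jk}$ for all pairs that contain $j_0$, with $j_0=1$ under (R1). The equations $v_k(\tau)-v_j(\tau)=(p_k-p_j)(\pi_{jk}(\tau))$ then identify $v$. Together with $\rho_\tau$, this proves (i).

In (ii), the certainty equivalent of contract $j$ is
$$-p_j(x)-\nu^{-1}\log(1-\Omega+\Omega e^{\nu d_j}),$$
with the limiting value at $\nu=0$. Part (i) therefore identifies
$$v_{j+1}-v_j=\int_{d_{j+1}}^{d_j}G\Bigl(\log\frac{\Omega}{1-\Omega}+\nu y\Bigr)dy,$$
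where $G$ is the logistic distribution function.

Suppose that two values of $(\nu,\Omega)$ give the same integrals for $j=1,2$. Their integrands then agree at some point of $(d_2,d_1)$ and at some point of $(d_3,d_2)$. Since $G$ is strictly increasing, the two affine arguments agree at two distinct points, so they coincide. ∎
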